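# Model Selection in Factor-Augmented Regressions with Weak or Nearly Tied Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when data can reveal which principal component factors drive a regressand. We consider $T$ independent Gaussian observations on the regressand and a panel of $N$ series, with a fixed number of candidate factors. Penalized least squares can keep an irrelevant factor with probability tending to one when two eigenvalues are close. We propose instead to add the regressand to the panel with a varying weight and to check whether the resulting eigenvalue curves cross. This gives a confidence set of models whose asymptotic coverage is uniform over all $N$ and all covariance matrices. Suppose also that no candidate eigenvalue is close to the weak-factor detection threshold and that the population $R^2$ is bounded away from one. The set then excludes a model with probability tending to one whenever any procedure with uniform coverage can do so. This happens exactly when $\sqrt T$ times an explicit margin diverges, which also gives the boundary for consistent selection. With strong factors and suitable rate conditions, the selection rule remains consistent for dependent, non-Gaussian data.

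Keywords: Factor models, consistent model selection, model confidence sets, weak factors, tied eigenvalues.
JEL classification: C12, C38, C52, C55.

## 1 Introduction

Factor-augmented regressions (FAR), popularized by Stock and Watson (2002), relate a variable of interest to a few principal components of a large panel. Applied work often goes beyond forecasting. It selects some of the components, gives them economic names, and concludes that these particular factors drive the regressand. Ludvigson and Ng (2007) is a leading example.

The selection step has been studied by Bai and Ng (2009), Groen and Kapetanios (2013) and Fosten (2017). Djogbenou (2019) extends to it the leave-$d$-out cross-validation and the bootstrap of Shao (1993, 1996), with the aim of recovering the smallest correct set of estimated factors. His theory assumes that the factors are strong, that their number is known, and that their limiting eigenvalues are distinct.

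The last assumption is what gives a meaning to "the third factor." When two eigenvalues are close, the estimated factors are random mixtures of the population ones, and an irrelevant factor borrows explanatory power from its neighbor. This case arises in practice. The financial factor chosen by both procedures in Djogbenou (2019) explains 3.62% of its panel, and its neighbor explains 4.10%. We therefore ask when the relevant factors can be selected at all, and whether one procedure succeeds whenever they can.

Our approach turns the regression question into a question about eigenvalues. Add the regressand to the panel with a weight that may be positive or negative. As the weight varies, the eigenvalue of an irrelevant factor stays fixed and a neighboring eigenvalue crosses it. For a relevant factor, the two curves never meet. We call their smallest logarithmic distance the *margin*. Several factors are jointly irrelevant when their crossings occur in the right order.

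We obtain three results for independent Gaussian observations and a fixed number of candidates.

1. The sample margin gives a confidence set of models with a closed-form cutoff. Its asymptotic coverage is uniform over every cross-sectional dimension and every covariance matrix (Theorem 1). No factor structure, factor strength or eigenvalue gap is required.
2. Suppose that no candidate eigenvalue is close to the detection threshold of Baik, Ben Arous and Péché (2005). The set excludes a model with probability tending to one if $\sqrt T$ times the population margin of its omitted factors above that threshold diverges (Theorem 2).
3. If that quantity is instead bounded, and the population $R^2$ is bounded away from one, any procedure that excludes the model with probability tending to one has worst-case coverage tending to zero (Theorem 3).

These results hold along every such sequence of covariance matrices, with arbitrary cross-sectional correlation and any ratio of $N$ to $T$. The lower bound applies even to procedures tailored to the sequence. A fourth result covers dependent, non-Gaussian data with strong factors.

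Work on weak factors mostly concerns the factor space, forecasts or effects of observed regressors, none of which depends on how factors are labeled (Onatski, 2012; Bai and Ng, 2023; Giglio, Xiu and Zhang, 2023; Liao, Tong, Wang and Xiu, 2026). Yu, Wang, Liu and Zou (2026) test how many leading components are needed for prediction. The closest work concerns individual eigenvectors. Paindaveine, Remy and Verdebout (2020) allow vanishing gaps, but they test a fully specified first eigenvector in fixed dimension. Agterberg (2026) gives confidence intervals for linear functions of eigenvectors in high dimension. He requires white idiosyncratic errors, and gaps and strengths that exceed their critical orders by logarithmic factors. The preprint *Spectral reduction of sample covariance matrices* (2026) obtains a $\chi^2_2$ limit for testing a tie between two leading eigenvalues that are separated from the others. To our knowledge, neither uniform coverage for the set of relevant factors nor the matching boundary has been published.

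Several ingredients are borrowed. Model confidence sets are due to Hansen, Lunde and Nason (2011). Adding a weighted regressand to the panel underlies the principal covariates regression of de Jong and Kiers (1992). Eigenvalues that a rank-one update cannot move are classical in control theory and numerical analysis (Hautus, 1969; Golub, 1973). Our proofs use the eigenvalue diffusion of Bru (1989), a pathwise comparison of gaps in the spirit of Mangoubi and Vishnoi (2023), and resolvent estimates of the kind developed by Knowles and Yin (2017). The construction of undetectable factors follows the contiguity arguments of Onatski, Moreira and Hallin (2013) and Perry, Wein, Bandeira and Moitra (2018).

Section 2 gives the settings and assumptions. Section 3 presents the procedure and the results. Section 4 revisits the excess return application, and Section 5 concludes. Proofs are in the Appendix.

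## 2 Settings and Assumptions

We observe $y_t$ and an $N$-vector $X_t$ for $t=1,\dots,T$, stacked in $y:T\times1$ and $X:T\times N$. The candidates are the first $K$ principal components, where $K$ is fixed. Limits are taken as $T\to\infty$, and $N$ and all parameters may depend on $T$ in any way. We write $\lambda_j(\cdot)$ for the $j$th largest eigenvalue, $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the operator norm, and $C$ for a generic constant.

**Assumption 1.** (sampling) The vectors $(X_t',y_t)'$ are i.i.d. $\mathrm N(0,\Sigma)$, with $\Sigma$ positive definite and $N\ge K$.

Means that are linear in $q$ fixed regressors can be projected out of $X$ and $y$. This replaces $T$ by $T-q$.

Let $\ell_1\ge\dots\ge\ell_N$ be the eigenvalues of $\mathrm{Var}(X_t)$, and let $v_1,\dots,v_N$ be an orthonormal eigenbasis in the same order. The factors $F_{jt}=v_j'X_t/\sqrt{\ell_j}$ are the finite-$N$ counterparts of the rotated factors in Djogbenou (2019). We can always write
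$$y_t=\sum_{j=1}^N\alpha_jF_{jt}+\varepsilon_t,\qquad \varepsilon_t\sim\mathrm N(0,\sigma^2)\text{ independent of }X_t .$$
Put $\ell_{N+1}=0$, $L=\mathrm{diag}(\ell_1,\dots,\ell_{N+1})$ and $\theta=(\alpha_1,\dots,\alpha_N,\sigma)'$. Then
$$XX'=ZLZ',\qquad y=Z\theta, \tag{1}$$
where $Z:T\times(N+1)$ has independent standard normal entries and columns $z_l$.

A model is a set $m\subset\{1,\dots,K\}$, and $J(m)=\{1,\dots,K\}\setminus m$ lists the candidates it omits. The model is *correct* if, for some ordered eigenbasis, $\alpha_j=0$ for all $j\in J(m)$. Coefficients beyond the $K$th are unrestricted. We denote by $m_0$ a correct model of the smallest size. It is unique when the eigenvalues are distinct.

Coverage requires nothing more. To describe power, fix an integer $r\ge K$. Define the *detection threshold* $\ell^*$ as the unique solution in $(\ell_{r+1},\infty)$ of
$$\frac1T\sum_{l>r}\frac{\ell_l^2}{(\ell^*-\ell_l)^2}=1, \tag{2}$$
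with $\ell^*=0$ if $N\le r$. This is the usual phase transition for a general spectrum (Bai and Yao, 2012). If $\ell_{r+1}=\dots=\ell_N=1$, then $\ell^*=1+\sqrt{(N-r)/T}$. The omitted candidates above the threshold form the set
$$J^+(m)=\{j\in J(m):\ell_j>\ell^*\}.$$

**Assumption 2.** (no borderline factor and no perfect fit) For some fixed $r\ge K$ and $\eta\in(0,1)$:

(a) for each $j\le K$, either $\ell_j\ge(1+\eta)\ell^*$ or $\ell_j\le\ell^*/(1+\eta)$;

(b) $\sigma^2\ge\eta\,\mathrm{Var}(y_t)$.

Assumption 2 allows exact ties, factors of very different strengths, and candidates that are pure noise. Part (a) holds in the usual model with $r$ eigenvalues of order $N\to\infty$ and bounded remaining eigenvalues. The procedure uses neither $r$ nor $\eta$.

## 3 Model Selection

### 3.1 Inconsistency of Penalized Criteria near a Tie

Take $N=K=2$, $\ell_1=1+g$, $\ell_2=1$ and $y_t=F_{1t}+\varepsilon_t$ with $\sigma=1$, so that $m_0=\{1\}$. With $S=X'X/T$, the sample eigenvectors are rotated by an angle $\varphi$ satisfying
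$$\tan2\varphi=\frac{2S_{12}}{S_{11}-S_{22}}.$$
Let $g=T^{-1/4}$. Then $T^{1/4}\varphi\to^d\mathrm N(0,1)$, and the coefficient of the second estimated factor is $\hat\alpha_2=\pm\varphi\,(1+o_P(1))+O_P(T^{-1/2})$.

Dropping this factor raises the mean squared residual by $\hat\alpha_2^2$, which is of exact order $T^{-1/2}$. Any penalty of order $o(T^{-1/2})$ per factor therefore keeps it with probability tending to one. This includes the BIC penalty. It also includes the penalty $\sigma^2/\kappa$ that leave-$d$-out cross-validation and the bootstrap are designed to reproduce, with the usual construction sample size $\kappa=T^{3/4}$. If $g=T^{-1/2}$, the angle has a continuous limit law and every vanishing penalty fails.

### 3.2 Crossings of Eigenvalue Curves

Consider a pair $(G,w)$ made of a symmetric $n\times n$ matrix and a nonzero vector. For $h\in[-\infty,\infty]$, let
$$G_h=G-ww'/h\qquad(h\ne0),$$
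and let $G_0$ be the compression of $G$ to $w^\perp$. With the convention $\lambda_0=\infty$, define the *eigenvalue curves*
$$b_j(h)=\begin{cases}\lambda_{j+1}(G_h),&h<0,\\ \lambda_j(G_h),&h\ge0,\end{cases}\qquad j=0,\dots,n-1 .$$
By interlacing, $b_j$ is continuous and nondecreasing, and it runs from $\lambda_{j+1}(G)$ to $\lambda_j(G)$. Thus $b_{j-1}$ and $b_j$ always lie on opposite sides of $\lambda_j(G)$. Their distance is measured by
$$\rho_j(h)=\tfrac12\log\{b_{j-1}(h)/b_j(h)\}\in[0,\infty],$$
which is defined whenever $\lambda_j(G)>0$ and $\lambda_{j+1}(G)\ge0$.

A tuple $(h_j)_{j\in J}$ is *admissible* if $h_{j+1}\le h_j$ whenever $j$ and $j+1$ both belong to $J$. The *margin* of $J$ is
$$\psi(J)=\inf_{(h_j)\text{ admissible}}\ \max_{j\in J}\rho_j(h_j),\qquad\psi(\emptyset)=0. \tag{3}$$
It is nondecreasing in $J$ and does not change when $G$ or $w$ is rescaled. The order constraint matters at ties. If $y_t$ loads on the span of two tied factors, either one can be made irrelevant by a rotation, but both cannot.

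Unless stated otherwise, $b_j$, $\rho_j$ and $\psi$ refer to the population pair $(L,\theta)$. The next lemma relates the margin to the selection problem.

**Lemma 3.1.** *Suppose that Assumption 1 holds, and let $J=J(m)$.*

*(a) If $m$ is correct, some admissible tuple has $b_{j-1}(h_j)=b_j(h_j)=\ell_j$ for all $j\in J$. In particular, $\psi(J)=0$.*

*(b) If $\psi(J)<\epsilon\le1$, then $m$ is correct under some $\Sigma^\dagger$ such that $e^{-C\epsilon}\Sigma\preceq\Sigma^\dagger\preceq e^{C\epsilon}\Sigma$ and the Kullback–Leibler divergence of $\mathrm N(0,\Sigma^\dagger)$ from $\mathrm N(0,\Sigma)$ is at most $C\epsilon^2$. Here $C$ depends only on $K$.*

*(c) Let $g_j=\min_{l\ne j}|1-\ell_l/\ell_j|$ and $V_j=\sum_{l\ne j}\theta_l^2/(1-\ell_l/\ell_j)^2$, where $l$ runs up to $N+1$. If $g_j>0$, then up to universal constants*
$$\min\{\psi(\{j\}),1\}\asymp\min\{g_j,\ |\alpha_j|/\sqrt{V_j}\}.$$

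Part (c) shows how the familiar requirement $\sqrt T|\alpha_j|/\sigma\to\infty$ changes when factors are estimated. The error variance is augmented by leakage from every other relevant factor, and the result is capped by the relative gap.

### 3.3 A Uniformly Valid Confidence Set

Let $\bar\lambda$ be the average of the $T-K$ smallest eigenvalues of $XX'/T$, including zeros. We write $\hat b_j$, $\hat\rho_j$ and $\hat\psi$ for the curves, distances and margin of the sample pair
$$\big(XX'/T-\bar\lambda I_T,\ y/\sqrt T\big). \tag{4}$$
Subtracting $\bar\lambda$ preserves power against weak factors when $N$ is much larger than $T$.

**Algorithm**

A) Compute the eigenvalue curves of the pair (4).

B) For a cutoff $c>0$, form $\hat{\mathcal C}=\{m:\sqrt T\,\hat\psi(J(m))\le c\}$. This set always contains the full model.

C) Let $\hat m$ be a member of $\hat{\mathcal C}$ of the smallest size.

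Step B requires only one-dimensional searches. One goes through $J(m)$ in increasing order and takes each $h_j$ as large as the order constraint and the inequality $\sqrt T\hat\rho_j(h_j)\le c$ permit.

**Theorem 1.** *Suppose that Assumption 1 holds. For every model $m$ and every $c>0$,*
$$\limsup_{T\to\infty}\ \sup_{N\ge K}\ \sup_{\Sigma:\ m\text{ correct}}P\big(m\notin\hat{\mathcal C}\big)\le|J(m)|\,e^{-c^2/2}.$$

The cutoff $c=\sqrt{2\log(K/\beta)}$ thus covers each correct model with asymptotic probability at least $1-\beta$. To test one factor at the 5% level, the cutoff is 2.45.

For one factor, the probability bound is sharp within a factor of two. Take $g=0$ and $J=\{1\}$ in Section 3.1, and put $h=-\sqrt T/(2s)$ with $s\ge0$. First-order perturbation gives $T\hat\rho_1(h)^2\to^d(\xi_1+s)^2+\xi_2^2$, locally uniformly in $s$, for independent standard normals $\xi_1,\xi_2$. Large $s$ cannot attain the minimum, by Fact 2 in the Appendix. Hence $T\hat\psi^2\to^d\max(\xi_1,0)^2+\xi_2^2$, which exceeds $c^2$ with probability greater than $\frac12e^{-c^2/2}$.

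### 3.4 The Boundary for Consistent Selection

Uniform coverage could be obtained trivially by never excluding a model. The next two theorems show that, under Assumption 2, $\hat{\mathcal C}$ excludes every model that can be excluded with probability tending to one.

**Theorem 2.** *Suppose that Assumptions 1 and 2(a) hold. There is a constant $C$, depending only on $\eta$, such that for every $m$,*
$$\hat\psi(J(m))\ge C^{-1}\min\{\psi(J^+(m)),1\}-O_P(T^{-1/2}).$$
*In particular, if $\sqrt T\,\psi(J^+(m))\to\infty$, then $P(m\notin\hat{\mathcal C})\to1$ for every fixed $c$.*

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $\sqrt T\,\psi(J^+(m))$ is bounded. Let $E_T$ be any events determined by $(X,y)$ with $P_\Sigma(E_T)\to1$. Then there are covariance matrices $\Sigma'$ of the same dimensions, with $m$ as their unique smallest correct model, such that $P_{\Sigma'}(E_T)\to1$.*

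Taking $E_T$ to be the event that a competing procedure excludes $m$ shows that its worst-case coverage tends to zero. The proof combines two obstacles. A small margin can be closed by a statistically small change of $\Sigma$. Below the threshold, one can also plant irrelevant factors that cannot be detected and that take over the labels of the relevant ones.

For point selection, define
$$\psi_0=\min\Big\{1,\ \min_{m\ne m_0,\ |m|\le|m_0|}\psi(J^+(m))\Big\}.$$

**Corollary 1.** *Suppose that Assumption 1 holds and that $c=c_T\to\infty$.*

*(a) $P(|\hat m|\le|m_0|)\to1$.*

*(b) If Assumption 2(a) holds and $\sqrt T\psi_0/c_T\to\infty$, then $P(\hat m=m_0)\to1$.*

*(c) If Assumption 2 holds and $\sqrt T\psi_0$ is bounded, consider any rule that selects $m_0$ with probability tending to one. It also selects $m_0$ with probability tending to one along a sequence whose unique smallest correct model differs from $m_0$ and is no larger.*

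In this sense, $\sqrt T\psi_0\to\infty$ is necessary and sufficient for consistent selection, with $c_T$ diverging slowly enough. In Section 3.1 with $g=T^{-1/4}$, Lemma 3.1(c) gives $\psi_0\asymp T^{-1/4}$. Our rule with $c_T^2=\log T$ is therefore consistent there.

### 3.5 Dependent and Non-Gaussian Data

With strong factors, consistency of the same rule needs only moment conditions.

**Theorem 4.** *Let $X=F\Lambda'+e$ and $y=F\alpha+\varepsilon$, with $K$ factors. Let $D$ be a nonrandom diagonal matrix with nonincreasing entries in $[1/C,C]$, let $\sigma>0$, and put $A=T^{-1/2}(F,\varepsilon/\sigma)$. Suppose that, for some $\delta_{NT}\to0$,*
$$\Big\|\frac{\Lambda'\Lambda}N-D\Big\|+\|A'A-I\|+\frac{\|e\Lambda\|}{N\sqrt T}+\frac{\|ee'\|}{NT}=O_P(\delta_{NT}).$$
*Define correct models, $\psi$ and $\psi_0$ from $L=\mathrm{diag}(D,0)$ and $\theta=(\alpha',\sigma)'$, with $J^+=J$. Then $\min\{\hat\psi(J),1\}=\min\{\psi(J),1\}+O_P(\delta_{NT})$ for every $J$. Consequently, $P(\hat m=m_0)\to1$ if $\delta_{NT}=o(c_T/\sqrt T)$ and $c_T/\sqrt T=o(\psi_0)$.*

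Under the usual weak dependence conditions, and root-$N$ and root-$T$ convergence of the second moments, $\delta_{NT}=\min\{N,T\}^{-1/2}$. Write $\kappa=T/c_T^2$. For a fixed positive margin, the requirements become $\kappa\to\infty$ and $\kappa/\min\{N,T\}\to0$. These are the rates in Djogbenou (2019), and Theorem 4 also allows ties and shrinking gaps.

## 4 Empirical Illustration

Setting $h=\pm\infty$ bounds $\hat\psi(\{j\})$ by half the log ratio of the $j$th centered eigenvalue and either neighbor. This bound does not involve $y$. It can be computed from the variance shares in Table 6 of Djogbenou (2019), with $T=219$ quarters and $K=6$ in each panel. Table 1 reports it for the five factors chosen by his bootstrap rule, which include the two chosen by leave-$d$-out cross-validation.

Table 1: Upper bounds on the single-factor statistic

| Selected factor | Share (%) | Share of neighbor (%) | Bound on $\sqrt T\hat\psi$ |
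|---|---|---|---|
| Macro 3 | 8.04 | 9.52 | 1.28 |
| Financial 2 | 4.10 | 3.62 | 0.94 |
| Financial 3 | 3.62 | 4.10 | 0.94 |
| Financial 4 | 1.72 | 1.47 | 1.22 |
| Financial 6 | 1.17 | 1.47 | 1.79 |

All bounds are below 2.45. Whatever the returns were, the test could not declare any one of these population factors relevant. This does not contradict their joint predictive power. It indicates that the sample is too short to assign that power to one factor rather than its neighbor. The calculation is only illustrative, since it treats the panels separately, omits the control variables and uses the Gaussian i.i.d. cutoff.

## 5 Conclusion

Whether a principal component drives a regressand can be read from the crossing of two eigenvalue curves. For independent Gaussian data and a fixed list of candidates, this yields a model confidence set with uniform asymptotic coverage over all covariance matrices. Away from the detection threshold and from a perfect fit, it also yields the boundary for consistent selection. We have not treated eigenvalues at the threshold, a growing number of candidates, or weak factors with serial dependence, and we have not assessed finite-sample accuracy by simulation.

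## 6 Appendix: Proofs of Results in Section 3

We argue along an arbitrary sequence of dimensions and covariance matrices, which gives the uniformity in Theorem 1. By splitting it into finitely many subsequences, we may treat $m$, $m_0$ and the set of candidates above $\ell^*$ as fixed.

We use two facts about eigenvalue curves. The first is immediate. The second follows from the Weyl and Ostrowski inequalities (Horn and Johnson, 2013) for $h\ne0$, and by continuity for $h=0$.

**Fact 1.** If $u\perp w$ is an eigenvector of $G$, the curves of $(G,w)$ are the decreasing rearrangement of its eigenvalue and the curves of the pair restricted to $u^\perp$.

**Fact 2.** Adding a symmetric matrix $M$ to $G$ moves each curve by at most $\|M\|$. If $G\succeq0$ and $a_1I\preceq A'A\preceq a_2I$ with $a_1>0$, passing from $(G,w)$ to $(AGA',Aw)$ multiplies each $b_j(h)$ by a number in $[a_1,a_2]$.

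Let $Z$ be a standard normal matrix with $T$ rows, and let $0\preceq D\preceq I$ be diagonal. Bernstein's inequality on a $1/4$-net of the sphere (Vershynin, 2018) and the Gaussian Poincaré inequality give
$$\mathrm E\|ZDZ'-\mathrm{tr}(D)I\|\le C\big(T+\sqrt{T\,\mathrm{tr}D^2}\big), \tag{5}$$
$$\mathrm{Var}\,\lambda_1(ZDZ')\le\mathrm E|\nabla\lambda_1|^2\le4\mathrm E\|ZD^2Z'\|\le C(T+\mathrm{tr}D^2). \tag{6}$$
We also use the standard inequality
$$P'(E)\log\{1/P(E)\}\le\mathrm{KL}(P'\|P)+\log2. \tag{7}$$

We need three auxiliary results, one for each of Theorems 1–3.

**Lemma 6.1.** *Let $Y$ have independent columns $\mathrm N(0,d_lI_T)$, where $d_1\ge\dots\ge d_n>0$ and $d_i=d_{i+1}=1$ for some $i\le K$. Put $\lambda_l=\lambda_l(YY')$ and $s_p=\sum_l\min(d_l,1)^p$. There is a nonrandom $a\ge4\max(T,s_2)$ such that*

*(a) $P(\lambda_i-\lambda_{i+1}>x\sqrt a)\le e^{-x^2/2}+o(1)$ for each $x>0$;*

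*(b) $\lambda_{i+1}-s_1\ge\frac12\sqrt{Ta}-O_P(\sqrt a)$.*

**Lemma 6.2.** *Suppose that Assumption 1 holds and that $\ell^*\le\omega_1^3$, where $\omega_1=(1+\eta)^{-1/3}$. Put $\bar d=T^{-1}\sum_{l>r}\ell_l$, and let $\tilde b_j$ be the curves of $(XX'/T-\bar dI,\ y/\sqrt T)$. There are a nonrandom $x_1\ge\omega_1$ and a nonrandom, smooth, increasing, unbounded function $\omega(\cdot)$ on $[x_1,\infty)$ with the following properties.*

*(a) $\omega(x_1)\le\omega_1+o(1)$ and $d\log\omega/d\log x\le C$, where $C$ depends only on $\eta$.*

*(b) For each nonrandom $x\ge x_1$ with $\omega(x)\ge\omega_1$, there is a positive $\epsilon=O_P(T^{-1/2})$ such that, with probability tending to one, for all $j\le K$ and all $h\neq0$,*
$$b_j(h)>e^{\epsilon}\omega(x)\ \Rightarrow\ \tilde b_j(h)>x,\qquad b_j(h)\le e^{-\epsilon}\omega(x)\ \Rightarrow\ \tilde b_j(h)\le x .$$

*(c) $\bar\lambda\ge\bar d-o_P(1)$.*

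**Lemma 6.3.** *Suppose that Assumption 1 holds and that $P_\Sigma(E_T)\to1$. Suppose also that, for a fixed $\eta'>0$ and a set $I\subset\{1,\dots,N\}$,*
$$\max_{l\in I}\ell_l\le1-\eta',\qquad\Gamma\equiv\frac1T\sum_{l\in I}\frac{\ell_l^2}{(1-\ell_l)^2}\ge1+\eta',\qquad\sigma^2\ge\eta'|\theta|^2 .$$
*Then there is a $\Sigma'$ with $P_{\Sigma'}(E_T)\to1$ and the following structure. The eigenvalues, eigenvectors and coefficients outside $I$ are unchanged. On $\mathrm{span}(v_l:l\in I)$, one factor has eigenvalue $1$ and coefficient $0$, and the other eigenvalues interlace $(\ell_l)_{l\in I}$. The variance $\sigma^2$ is unchanged, and $\mathrm{Var}(y_t)$ is multiplied by $1+o(1)$.*

We prove the auxiliary results first.

**Proof of Lemma 6.1.** Let $B_l$ be independent standard Brownian motions in $\mathbb R^T$. For $t\in[0,1]$, let $Y(t)$ have columns $B_l((t-1+d_l)_+)$. Then $Y(1)$ has the law of $Y$, and $Y(0)$ has rank at most $i-1$. At time $t>0$, a nonrandom number $n(t)\ge i+1$ of columns are moving and the others are zero.

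The process $Y^\circ(t)=Y(t)-Y(0)$ is the same construction with $d_l$ replaced by $\min(d_l,1)$. Let $\lambda_l(t)$ and $\lambda_l^\circ(t)$ be the eigenvalues of the two $T\times T$ Gram matrices. The rank bound gives $\lambda_i(t)\le\lambda_1^\circ(t)$. Define
$$a=8\int_0^1\mathrm E\lambda_1^\circ(t)\,dt .$$
The eigenvalue $\lambda_1^\circ$ is at least the squared norm of the first column and at least the average eigenvalue. Hence $a\ge4T$ and $a\ge4s_2$.

For $T\ge K+2$, the matrices that violate $\lambda_1>\dots>\lambda_{i+2}$ form a finite union of submanifolds of codimension at least two in the space of moving columns. Brownian motion avoids them at all positive times. For $p\le i+1$ and $t>0$, Itô's formula then gives the equations of Bru (1989),
$$d\lambda_p=2\sqrt{\lambda_p}\,dW_p+\Big(T+n(t)-1+2\sum_{l\ne p}\frac{\lambda_l}{\lambda_p-\lambda_l}\Big)dt, \tag{8}$$
with independent Brownian motions $W_p$. The same equations hold for $Y^\circ$.

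**Part 1.** Put $\Delta=\lambda_i-\lambda_{i+1}$ and $S_t=4\int_0^t(\lambda_i+\lambda_{i+1})\,ds$. By (8),
$$d\Delta=dM+\frac{dS}{2\Delta}-\sum_{l\ne i,i+1}\frac{2\lambda_l\Delta}{(\lambda_i-\lambda_l)(\lambda_{i+1}-\lambda_l)}\,dt,$$
where $M$ is a martingale with quadratic variation $S$. Every term of the sum is nonnegative.

Conditionally on $Y(0)$, write $M_t=W(S_t)$ for a Brownian motion $W$. Let $\mathcal B$ be the two-dimensional Bessel process solving $d\mathcal B=dW+du/(2\mathcal B)$ with $\mathcal B(0)=0$ (Revuz and Yor, 1999). The difference $\Delta_t-\mathcal B(S_t)$ is continuous and starts at zero. It has no martingale part and decreases whenever it is positive. Therefore
$$\Delta_1\le\mathcal B(S_1). \tag{9}$$

Singular values are jointly 1-Lipschitz in the Frobenius norm. So $\sqrt{S_1}$ is 2-Lipschitz in the Cameron–Martin norm of $Y^\circ$, and $\mathrm{Var}(\sqrt{S_1}\mid Y(0))\le4$. Its conditional mean $\nu$ is at most $\sqrt a$, because $\lambda_i\le\lambda_1^\circ$. Since $a\to\infty$, we have $S_1/a=\nu^2/a+o_P(1)$. By Brownian scaling and continuity, $\mathcal B(S_1)=\mathcal B(\nu^2)+o_P(\sqrt a)$. Finally, $P(\mathcal B(\nu^2)>x\sqrt a)\le e^{-x^2/2}$, which proves (a).

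**Part 2.** Let $\zeta=\lambda_1^\circ-\mathrm{tr}(Y^\circ Y^{\circ\prime})/T$. Then $0\le\zeta\le\lambda_1^\circ$ and $\sum_{l=2}^T(\lambda_1^\circ-\lambda_l^\circ)=T\zeta$. The trace has drift $Tn(t)$. By (8) and the Cauchy–Schwarz inequality, the drift of $\zeta$ is
$$2\lambda_1^\circ\sum_{l=2}^T\frac1{\lambda_1^\circ-\lambda_l^\circ}-(T-1)\ \ge\ \frac{2(T-1)^2\lambda_1^\circ}{T\zeta}-(T-1).$$
The drift of $\zeta^2$ is therefore at least $(2T-6)\lambda_1^\circ$. Its martingale part has coefficients of polynomial growth, so
$$\mathrm E\zeta(1)^2\ge(T-3)a/4 .$$
At $t=1$, the average eigenvalue has mean $s_1$ and variance $2s_2/T$. By (6), $\mathrm{Var}\,\lambda_1^\circ(1)\le Ca$. Hence $\lambda_1^\circ(1)-s_1\ge\frac12\sqrt{Ta}-O_P(\sqrt a)$.

The argument for (9) applies to each of the first $i$ gaps of $Y^\circ$, with a quadratic variation of mean at most $a$. Thus $\lambda_1^\circ(1)-\lambda_{i+1}^\circ(1)=O_P(\sqrt a)$. Scaling the columns of $Y$ down to variances $\min(d_l,1)$ can only lower the eigenvalues of $YY'$, and it produces the law of $Y^\circ(1)$. This proves (b). □

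**Proof of Lemma 6.2.** Let $D=\mathrm{diag}(d_l)$ be $L$ with its first $r$ entries set to zero. Put
$$B=ZDZ'/T-\bar dI,\qquad\phi(u)=u+\frac1T\sum_l\frac{d_l^2}{u-d_l},\qquad\omega_0=\omega_1^2 .$$
By (2), $d_l\le\omega_1^3$ and $\sum_ld_l^2\le T$. For $u\ge\omega_0$ we have $u-d_l\ge(\ell^*-d_l)/\omega_1$, so $\phi'(u)\ge1-\omega_1^2$. Set $x_0=\phi(\omega_0)$ and $x_1=\phi(\omega_1)$. Then $\omega_1\le x_1\le C$ and $x_1-x_0\ge1/C$.

**Part 1: the largest eigenvalue of $B$.** We use a comparison of the type in Gordon (1985). For unit vectors $u,v$, let $s=D^{1/2}v$. Consider the processes $u'Zs+g_0|s|$ and $|s|g_1'u+g_2's$, where $g_0,g_1,g_2$ are independent standard normal. They have equal variances, and the first has larger covariances. The inequalities of Jensen, Slepian and Cauchy–Schwarz give
$$\mathrm E\|ZD^{1/2}\|\le\mathrm E\max_v\big(|g_1||s|+g_2's\big)\le\Big\{\omega_0\Big(T+\sum_l\frac{d_l}{\omega_0-d_l}\Big)\Big\}^{1/2}=\{T(x_0+\bar d)\}^{1/2}.$$
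The second step uses $|D^{1/2}v|^2+|(\omega_0I-D)^{1/2}v|^2=\omega_0$.

Let $\Lambda_1=\|ZD^{1/2}\|^2$. By (6), $\mathrm{Var}\,\Lambda_1\le CT$, and so $\mathrm{Var}\sqrt{\Lambda_1}\le\mathrm E|\Lambda_1-\mathrm E\Lambda_1|\le C\sqrt T$. Hence $\lambda_1(B)\le x_0+O_P(T^{-1/2})$. Also, $\mathrm{tr}B$ has mean zero and variance at most 2. Part (c) follows from
$$\bar\lambda\ge\bar d+\frac{\mathrm{tr}B-K\lambda_1(B)}{T-K}.$$

**Part 2: quadratic forms in the resolvent.** Let $\chi$ be the piecewise linear function of $\lambda_1(B)$ that equals 1 below $(2x_0+x_1)/3$ and 0 above $(x_0+2x_1)/3$. The event $\Omega=\{\chi=1\}$ has probability tending to one. For $x\ge x_1$, on $\{\chi>0\}$, the matrix $R=(xI-B)^{-1}$ satisfies $0\prec R\preceq(C/x)I$. Define
$$\tau=\mathrm{tr}R/T,\qquad\bar\tau=\mathrm E(\chi\tau),\qquad\omega(x)=1/\bar\tau .$$
We have $0<-d\bar\tau/dx\le C\bar\tau/x$ and $\bar\tau\le C/x$. So $\omega$ is increasing and unbounded, with the derivative bound in (a). Jensen's inequality gives $\tau\ge1/(x-\mathrm{tr}B/T)$, and hence $\bar\tau\ge1/(Cx)$ for large $T$.

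Put $\delta=1/(x\sqrt T)$. We have $\nabla_{z_l}\tau=2d_lR^2z_l/T^2$ and, by (6), $\mathrm E|\nabla\chi|^2\le C/T$. The Poincaré inequality gives $\mathrm{Var}(\chi\tau)\le C\delta^2$.

Let $B_l=B-d_lz_lz_l'/T$ and $R_l=(xI-B_l)^{-1}$. Put $p_{kl}=z_k'Rz_l/T$ and $q_{kl}=z_k'R_lz_l/T$. The resolvent identity gives
$$p_{kl}=q_{kl}(1+d_lp_{ll}). \tag{10}$$
Write $\|\cdot\|_s$ for the $L^s$ norm restricted to $\Omega$. This event is contained in $\{\lambda_1(B_l)\le(2x_0+x_1)/3\}$, which does not depend on $z_l$. Also $|\mathrm{tr}R-\mathrm{tr}R_l|\le C/x$ on $\Omega$. Conditioning on the columns other than $z_l$ therefore gives
$$\|p_{ll}\|_4\le C/x,\qquad\|q_{kl}\|_4\le C\delta\quad(k\ne l),\qquad\|q_{ll}-\bar\tau\|_2\le C\delta .$$
By (10), $\|p_{kl}\|_2\le C\delta$ for $k\neq l$, and $\|(1-d_l\bar\tau)p_{ll}-\bar\tau\|_1\le C\delta$.

For the largest $d_l$, the last bound yields $(1-d_l\bar\tau)(1+d_lp_{ll})=1+o_P(1)$. Since $0\le p_{ll}\le C$ with probability tending to one, $1-d_l\bar\tau\ge1/C$ for all $l$ and large $T$. Hence
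$$\|p_{ll}-1/(\omega(x)-d_l)\|_1\le C\delta . \tag{11}$$

Changing the sign of a column of $Z$ leaves $B$ unchanged. The variables $1_\Omega p_{kl}$, $k<l$, are therefore orthogonal in $L^2$. Together with (11), this gives, for nonrandom unit vectors $e$ and $f$,
$$e'Z'RZf/T=e'(\omega(x)I-D)^{-1}f+O_P(\delta). \tag{12}$$

**Part 3: the value of $\omega(x_1)$.** Take $x=x_1$. The trace of $(xI-B)R=I$ gives
$$x\tau=1+\frac1T\sum_ld_l(p_{ll}-\tau).$$
Gaussian integration by parts in $z_l$ gives
$$\mathrm E\chi(p_{ll}-\tau)=d_l\mathrm E(\chi\tau p_{ll})+\frac{d_l}{T^2}\mathrm E(\chi z_l'R^2z_l)+\frac1T\mathrm E\{(\nabla_{z_l}\chi)'Rz_l\}.$$
The last two terms are $O(d_l/T)$, because $|\nabla_{z_l}\chi|\le Cd_l|z_l|/T$. By (11), $\mathrm E(\chi\tau p_{ll})=\bar\tau/(\omega(x_1)-d_l)+o(1)$ uniformly in $l$. Summing, using $\sum_ld_l^2\le T$, and dividing by $\bar\tau$, we obtain
$$\phi(\omega_1)=x_1=\phi(\omega(x_1))+o(1).$$
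Since $\phi'\ge1-\omega_1^2$ to the right of $\omega_1$, this completes (a).

**Part 4: counting eigenvalues.** Let the columns of $U$ be an orthonormal basis for the span of $\theta$ and the first $\min(r,N)$ coordinate vectors. For $h\ne0$, we can write $L_h=D+UM_hU'$ with $M_h$ symmetric. Put
$$Q=U'Z'RZU/T,\qquad Q_0(u)=U'(uI-D)^{-1}U .$$
By Sylvester's law of inertia, on $\Omega$ the number of eigenvalues of $ZL_hZ'/T-\bar dI$ above $x$ equals the number of positive eigenvalues of $M_h-Q^{-1}$. Likewise, for $u>\max_ld_l$, the number of eigenvalues of $L_h$ above $u$ equals the number of positive eigenvalues of $M_h-Q_0(u)^{-1}$.

The matrix $U$ has at most $r+1$ columns, and $Q_0(\omega(x))\succeq\bar\tau I\succeq I/(Cx)$. By (12), there is $\epsilon=O_P(T^{-1/2})$ such that, with probability tending to one,
$$Q_0(e^\epsilon\omega(x))\preceq e^{-\epsilon}Q_0(\omega(x))\preceq Q\preceq e^{\epsilon}Q_0(\omega(x))\preceq Q_0(e^{-\epsilon}\omega(x)).$$
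These inequalities do not involve $h$. Comparing the two counts proves (b). □

**Proof of Lemma 6.3.** For $l\in I$, put $\pi_l=\ell_l/\{(1-\ell_l)T\Gamma\}$. Then
$$\sum_{l\in I}\frac{\pi_l\ell_l}{1-\ell_l}=1,\qquad\sum_{l\in I}\pi_l^2=\frac1{T\Gamma},\qquad\pi_l\le\frac CT . \tag{13}$$
Let $\xi\in\mathbb R^{N+1}$ have independent symmetric entries $\pm\sqrt{\pi_l}$ on $I$ and zeros elsewhere. The data are a fixed linear function of $Z$. Let $P_\xi$ be their law when $Z$ is replaced by $Z+f\xi'$, where $f\sim\mathrm N(0,I_T)$ is independent of $Z$. Each $P_\xi$ satisfies Assumption 1, with the same $\sigma^2$.

**Part 1: the perturbation is undetectable.** Fix $\epsilon>0$ with $(1+\epsilon)^2<1+\eta'$. Conditioning $f$ on $|f|^2\le(1+\epsilon)T$ changes the mixture $\mathrm E_\xi P_\xi$ by $o(1)$ in total variation. Let tildes denote independent copies, and let $g\sim\mathrm N(0,1)$. The second moment under $P_\Sigma$ of the likelihood ratio of the conditioned mixture is
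$$\mathrm E\exp\{(f'\tilde f)(\xi'\tilde\xi)\}\le\mathrm E\exp\Big\{\frac{(f'\tilde f)^2}{2T\Gamma}\Big\}\le\mathrm E\exp\Big\{\frac{(1+\epsilon)^2g^2}{2\Gamma}\Big\}\le C .$$
The first inequality uses $\cosh s\le e^{s^2/2}$. The second holds because the even moments of a coordinate of a uniform unit vector in $\mathbb R^T$ are at most those of $g/\sqrt T$. By the Cauchy–Schwarz inequality, $\mathrm E_\xi P_\xi(E_T^c)\to0$.

**Part 2: it creates a nearly irrelevant factor.** Use the coordinates $(v_l)_{l\in I}$, with $D=\mathrm{diag}(\ell_l)_{l\in I}$ and $s=D^{1/2}\xi_I$. Under $P_\xi$, this block of $X_t$ has covariance $D+ss'$ and is independent of the other coordinates.

By (13), the vector $u=(I-D)^{-1}s$ satisfies $s'u=1$ and $|u|\ge1$. It is therefore an eigenvector with eigenvalue 1. The other eigenvalues interlace those of $D$. The coefficient of the new factor is
$$\alpha_\xi=\frac{u'D^{1/2}(I+\xi_I\xi_I')\theta_I}{|u|}=\frac1{|u|}\sum_{l\in I}\frac{\xi_l\theta_l}{1-\ell_l}.$$
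By (13), $\mathrm E_\xi\{\alpha_\xi^2+(\xi'\theta)^2\}\le C|\theta|^2/T$. Markov's inequality provides a nonrandom $\xi$ for which $P_\xi(E_T^c)\to0$ and $\alpha_\xi^2+(\xi'\theta)^2\le C|\theta|^2/T$.

Obtain $\Sigma'$ by subtracting $\alpha_\xi$ times the new factor from $y_t$. The divergence of $P_{\Sigma'}$ from $P_\xi$ is $T\alpha_\xi^2/(2\sigma^2)\le C$. By (7), $P_{\Sigma'}(E_T^c)\to0$. Under $\Sigma'$, $\mathrm{Var}(y_t)=|\theta|^2+(\xi'\theta)^2-\alpha_\xi^2$, and the other stated properties hold by construction. □

**Proof of Lemma 3.1.** (a) Use an eigenbasis in which $\alpha_j=0$ on $J$. Let $k,\dots,k'$ be a maximal run of consecutive indices in $J$, and delete these coordinates from $(L,\theta)$. The curve $\check b_{k-1}$ of the reduced pair runs from $\ell_{k'+1}$ to $\ell_{k-1}$, where $\ell_0=\infty$. By Fact 1, $b_{k-1},\dots,b_{k'}$ is the decreasing rearrangement of $\check b_{k-1},\ell_k,\dots,\ell_{k'}$. For $j$ in the run, let $h_j$ be the least $h$ with $\check b_{k-1}(h)=\ell_j$. These values are nonincreasing in $j$, and $b_{j-1}(h_j)=b_j(h_j)=\ell_j$.

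(b) We first prove the following claim by induction on $d=|J|$. Let $G\succeq0$ have dimension greater than $\max J$, with $\lambda_{\max J}(G)>0$, and suppose that the margin of $J$ for $(G,w)$ is less than $\epsilon$. Then there is an invertible $A$ such that

- $\mathrm{rank}(A-I)\le2d$;
- the log singular values of $A$ are at most $(2^d-1)\epsilon$ in absolute value;
- $AGA'$ has an ordered eigenbasis whose members with indices in $J$ are orthogonal to $Aw$.

For $d=0$, take $A=I$. Otherwise, by continuity, choose an admissible tuple of finite nonzero values with $\rho_j(h_j)<\epsilon$. Let $k=\min J$, $a=b_{k-1}(h_k)$ and $b=b_k(h_k)$. Let $e_a,e_b$ be corresponding orthonormal eigenvectors of $G_{h_k}$, and put
$$A_1=I+(\sqrt{a/b}-1)e_be_b' .$$
Replace $(G,w)$ by $(A_1GA_1,A_1w)$. Now $b_{k-1}(h_k)=b_k(h_k)=a$, so $\lambda_k(G)=a$. By Fact 2, $\rho_j(h_j)<2\epsilon$ for all $j\in J$. A unit vector $u\in\mathrm{span}(e_a,e_b)$ orthogonal to $w$ satisfies $Gu=au$.

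Let $\check b_j$ be the curves of the pair restricted to $u^\perp$. By Fact 1, $b_j=\check b_{j-1}$ for $j>k$, and $\{b_{k-1},b_k\}=\{a,\check b_{k-1}\}$. Since $\check b_{k-1}(h_k)=a$ and this curve is nondecreasing, $b_k(h)=\check b_{k-1}(h)$ for $h\le h_k$. By admissibility, this applies to $h_{k+1}$ whenever $k+1\in J$. So the margin of $J'=\{j-1:j\in J,\ j\ne k\}$ for the restricted pair is less than $2\epsilon$.

The induction hypothesis gives a map $A_2$ on $u^\perp$ with log singular values bounded by $\epsilon'=(2^d-2)\epsilon$. It changes the restricted eigenvalues by factors in $[e^{-2\epsilon'},e^{2\epsilon'}]$. Hence there is $s\in[e^{-\epsilon'},e^{\epsilon'}]$ such that $s^2a$ lies between the new $k$th and $(k-1)$th restricted eigenvalues. Extend $A_2$ by $A_2u=su$, and insert $u$ in position $k$ of the eigenbasis. Then $A=A_2A_1$ proves the claim.

Apply the claim to $(L,\theta)$, and let $\Sigma^\dagger$ be the covariance obtained by replacing $Z$ with $ZA$. By (1), the new population pair is orthogonally equivalent to $(ALA',A\theta)$, so $m$ is correct. The eigenvalues of $\Sigma^{-1}\Sigma^\dagger$ are those of $A'A$. At most $4K$ of them differ from 1, and their logarithms are bounded by $2^{K+1}\epsilon$. Both bounds follow.

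(c) Normalize $\ell_j=1$. If $\alpha_j=0$, use (a). Otherwise put $t=|\alpha_j|/\sqrt{V_j}$. For finite $h$, 1 is not an eigenvalue of $L_h$. A point $x$ with $0<|x-1|<g_j$ is an eigenvalue if and only if $h=\sum_l\theta_l^2/(\ell_l-x)$. So, for $0<s,s'\le g_j/2$, the numbers $1+s$ and $1-s'$ are the values of $b_{j-1}$ and $b_j$ at a common $h$ exactly when
$$\frac{\alpha_j^2}{ss'}=\sum_{l\ne j}\frac{\theta_l^2}{(\ell_l-1-s)(\ell_l-1+s')}.$$
The right side lies in $[4V_j/9,4V_j]$. Thus, at every $h$, one of the two curves is at distance at least $\min(g_j,t)/2$ from 1. This is the lower bound.

If $t\le g_j/3$, the intermediate value theorem gives a solution with $s=s'\le3t/2$, so $\psi(\{j\})\le Ct$. In all cases, one of $h=\pm\infty$ gives $\min\{\psi(\{j\}),1\}\le Cg_j$. □

**Proof of Theorem 1.** Take the tuple from Lemma 3.1(a). Since $\hat\psi(J)\le\max_j\hat\rho_j(h_j)$, it suffices to show, for each $j\in J$, that
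$$P(\sqrt T\hat\rho_j(h_j)>c)\le e^{-c^2/2}+o(1).$$

Write $h=h_j$ and normalize $\ell_j=1$. The matrix $L_h$ has at most one negative eigenvalue. Let $d_1\ge d_2\ge\dots$ be its positive eigenvalues, with orthonormal eigenvectors $e_l$. Then $d_i=d_{i+1}=1$, where $i=j$ if $h<0$ and $i=j-1\ge1$ if $h\ge0$. Let $Y$ have columns $\sqrt{d_l}Ze_l$, and use the notation of Lemma 6.1.

For $h\ne0$, we have $ZL_hZ'=YY'-\gamma zz'$, where $\gamma\ge0$ and $z\sim\mathrm N(0,I_T)$ is independent of $Y$. For $h=0$, take $z=Z\theta/|\theta|$. It is again independent of $Y$, and $XX'$ and $YY'$ have the same compression to $z^\perp=y^\perp$. Let $\mu$ be the $(i+1)$th eigenvalue of the compression of $YY'$ to $z^\perp$. In both cases,
$$\mu-T\bar\lambda\le T\hat b_j(h)\le T\hat b_{j-1}(h)\le\lambda_i-T\bar\lambda . \tag{14}$$

We first bound $\lambda_{i+1}-\mu$. Let $Y^\flat$ be $Y$ with its column variances scaled down to $\min(d_l,1)$. The matrix $YY'-Y^\flat Y^{\flat\prime}$ is positive semidefinite with rank at most $i-1$. By (5),
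$$\lambda_{i+1}-\lambda_T\le2\|Y^\flat Y^{\flat\prime}-s_1I\|=O_P(\sqrt{Ta}).$$
Let $\Pi$ project on the first $i+1$ eigenvectors of $YY'$. Then $YY'\succeq\lambda_TI+(\lambda_{i+1}-\lambda_T)\Pi$. The compression of $\Pi$ to $z^\perp$ has $(i+1)$th eigenvalue $1-|\Pi z|^2/|z|^2$. Hence
$$\lambda_{i+1}-\mu\le(\lambda_{i+1}-\lambda_T)\frac{|\Pi z|^2}{|z|^2}=O_P(\sqrt{a/T}). \tag{15}$$

We next bound $\bar\lambda$. Let $\mathcal E=\mathrm{span}(\theta,e_1,\dots,e_{i-1})$, which has dimension $p\le K$. Let $Q$ and $P_0$ be the projections on $\mathcal E^\perp$ and $(Z\mathcal E)^\perp$. Then $P_0XX'P_0=P_0Z(QLQ)Z'P_0$, and $ZQ$ is independent of $P_0$. Moreover,
$$0\preceq QLQ\preceq Q\Big(\sum_{l\ge i}d_le_le_l'\Big)Q .$$
So $\mathrm{tr}(P_0XX'P_0)/(T-p)$ has mean at most $s_1$ and variance at most $2s_2/(T-p)$. By Ky Fan's inequality, it is at least $T\bar\lambda$. Therefore
$$T\bar\lambda\le s_1+O_P(\sqrt{a/T}). \tag{16}$$

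Combining (14)–(16) with Lemma 6.1(b), we obtain, with probability tending to one,
$$\sqrt T\hat\rho_j(h)\le\frac{\sqrt T(\lambda_i-\mu)}{2(\mu-T\bar\lambda)}\le(1+o_P(1))\frac{\lambda_i-\lambda_{i+1}}{\sqrt a}+o_P(1).$$
Lemma 6.1(a) completes the proof. □

**Proof of Theorem 2.** Write $J^+=J^+(m)$. Since $\hat\psi(J(m))\ge\hat\psi(J^+)$, it suffices to bound the latter, and we may assume $J^+\ne\emptyset$. Normalize $\min_{j\in J^+}\ell_j=1$, so that Lemma 6.2 applies. Put $\gamma=\min\{\psi(J^+),\log(1/\omega_1)\}$.

For $j\in J^+$ and $s\in\{\pm1,\pm2\}$, define $x_{j,s}$ by $\omega(x_{j,s})=\ell_je^{s\gamma/3}$. These points exist for large $T$ by Lemma 6.2(a), since the right side is at least $\omega_1^{2/3}$. Let $\epsilon=O_P(T^{-1/2})$ be the largest of the errors in Lemma 6.2(b) at these finitely many points. Work on the event that its implications hold there and that $\bar d-\bar\lambda\le\omega_1$. This event has probability tending to one.

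Suppose that $\epsilon<\gamma/3$, and take any admissible tuple with nonzero entries. Some $j\in J^+$ has $\rho_j(h_j)\ge\gamma$. Since $b_j\le\ell_j\le b_{j-1}$, one of two cases occurs at $h_j$:

- $b_{j-1}\ge\ell_je^\gamma$, in which case $\tilde b_{j-1}>x_{j,2}$ and $\tilde b_j\le x_{j,1}$;
- $b_j\le\ell_je^{-\gamma}$, in which case $\tilde b_{j-1}>x_{j,-1}$ and $\tilde b_j\le x_{j,-2}$.

Let $x$ be the smaller of the two points involved. By the derivative bound in Lemma 6.2(a), $\hat b_{j-1}-\hat b_j\ge\gamma x/C$. Also $0\le\hat b_j\le x+\bar d-\bar\lambda\le2x$. Hence $\hat\rho_j(h_j)\ge\gamma/C$.

Tuples with nonzero entries are dense among admissible tuples, so $\hat\psi(J^+)\ge\gamma/C$ when $\epsilon<\gamma/3$. In either case, $\hat\psi(J^+)\ge(\gamma-3\epsilon)/C$. □

**Proof of Theorem 3.** Apply Lemma 3.1(b) to the model that omits exactly $J^+(m)$, with $\epsilon=\psi(J^+(m))+T^{-1/2}=O(T^{-1/2})$. Under the resulting $\Sigma^\dagger$, the factors in $J^+(m)$ have zero coefficients. The divergence for the whole sample is bounded, so $P_{\Sigma^\dagger}(E_T)\to1$ by (7). The eigenvalues, $\sigma^2$ and $\mathrm{Var}(y_t)$ all change by factors $1+O(T^{-1/2})$, uniformly.

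Let $k$ be the number of candidates above $\ell^*$ under $\Sigma$. If $k=K$, then $m$ is already correct. Otherwise, normalize $\ell^*=\sqrt{1+\eta}$. Under $\Sigma$, the first $k$ eigenvalues are at least $(1+\eta)^{3/2}$, and the others are at most $(1+\eta)^{-1/2}$. Since $1-\ell_l\le(\ell^*-\ell_l)/\sqrt{1+\eta}$, equation (2) gives
$$\frac1T\sum_{l>r}\frac{\ell_l^2}{(1-\ell_l)^2}\ge1+\eta .$$
Lemma 6.3 therefore applies to $\Sigma^\dagger$ with $I=\{r+1,\dots,N\}$.

After one application, remove the new factor from the block. By interlacing, the largest remaining eigenvalue is no greater than the previous maximum, and $\Gamma$ falls by at most $C/T$. We can thus apply the lemma $K$ times in all. This leaves the first $k$ factors unchanged and places factors with zero coefficients in positions $k+1,\dots,k+K$. Now $m$ is correct, and the probability of $E_T$ still tends to one.

Finally, keep this eigenbasis and perturb the parameters so that the eigenvalues decrease strictly and $\alpha_j\ne0$ for $j\in m$. The perturbation can be taken small enough to change the law of the sample by at most $1/T$ in total variation. □

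**Proof of Corollary 1.** By Theorem 1 and $c_T\to\infty$, $P(m_0\in\hat{\mathcal C})\to1$. This gives (a). Under the conditions of (b), Theorem 2 excludes every other model of size at most $|m_0|$ with probability tending to one. For (c), apply Theorem 3 to a model attaining $\psi_0$, with $E_T$ the event that the rule selects $m_0$. □

**Proof of Theorem 4.** We have $y/\sqrt T=A\theta$. Expanding $XX'$ gives $\|XX'/(NT)-ALA'\|=O_P(\delta_{NT})$. Since $ALA'$ has rank at most $K$, also $\bar\lambda/N=O_P(\delta_{NT})$.

Divide the matrix in (4) by $N$, which leaves $\hat\psi$ unchanged. By Fact 2, its curves equal $b_j(h)\{1+O_P(\delta_{NT})\}+O_P(\delta_{NT})$, uniformly in $h$ and $j\le K$. As $b_{j-1}\ge1/C$,
$$\hat b_j/\hat b_{j-1}=b_j/b_{j-1}+O_P(\delta_{NT})$$
uniformly. The map $s\mapsto\min\{-\frac12\log s,1\}$ is Lipschitz on $[0,1]$, which gives the first claim. The second follows because $\psi(J(m_0))=0$ by the deterministic argument of Lemma 3.1(a), while every other model of size at most $|m_0|$ has margin at least $\psi_0$. □
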